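# Stepsize control in the affine scaling algorithm and the square of the straight line complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast Dikin's affine scaling algorithm can follow the central path of a linear program when only its stepsizes may be chosen. Consider a problem with $n$ variables and a bounded optimal face, and let $T$ be the sum of the straight line complexities of its variables. We give an explicit stepsize rule, costing $O(n)$ operations per iteration, that reduces the optimality gap of a well-centered starting point by a factor $\varepsilon$ in $O(nT^2\log^4T+T\log\log(1/\varepsilon))$ iterations. No centering direction is used. The bound can be expressed in terms of $\varepsilon$ and the constraint matrix alone; for totally unimodular matrices it is $O(n^5\log^6n+n^2\log n\,\log\log(1/\varepsilon))$. We also prove that the square is necessary for trajectories that stay in a fixed two-sided neighborhood of the central path. On an explicit family with $n=O(\log^2\log(1/\varepsilon))$, every such trajectory takes $\Omega(\log^2(1/\varepsilon)/n^{3/2})$ steps, and hence $\Omega(T^2/n^{7/2})$ steps, whatever the stepsizes are.

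*Keywords:* Interior point algorithms; Affine scaling algorithm; Linear programming; Straight line complexity; Superlinear convergence; Lower bounds

## 1. Introduction

The affine scaling (AS) algorithm of Dikin [9], rediscovered in [4,19], solves a linear programming (LP) problem by repeated steepest descent steps in rescaled variables. Its only parameter is the stepsize $\lambda_k$, the fraction of the distance to the boundary covered at iteration $k$. Tsuchiya and Muramatsu [18] proved global convergence for fixed stepsizes up to $\frac23$. On the other hand, Megiddo and Shub [10] showed that a continuous AS trajectory started near the boundary can pass close to exponentially many vertices. Polynomial variants have been obtained by adding centering steps or by changing the direction; see, for example, [12,14,16].

Tsuchiya and Monteiro [17] discovered that, near the optimal face, the stepsize can do the work of a centering direction. A step with $\lambda_k=\frac12$ acts on the small variables as a Newton step towards an analytic center. Alternating such steps with steps close to $1$ gives two-step superlinear convergence, and Saigal [15] obtained three-step quadratic convergence in a similar way. These results are asymptotic and do not bound the number of iterations. The closing section of [17] proposes combining such stepsizes with polynomial complexity in the algorithms of Karmarkar and Todd.

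For methods that have a centering direction, the global counterpart of superlinear convergence is now well understood. Vavasis and Ye [20] showed that the central path consists of a few short curved parts joined by long straight ones. Monteiro and Tsuchiya [13] deduced that the predictor-corrector method of [11] needs $O(n^{3.5}\log(\bar\chi_A^*+n)+n^2\log\log(1/\varepsilon))$ iterations, where $\bar\chi_A^*$ depends only on the constraint matrix. Allamigeon, Dadush, Loho, Natura and Végh [3] replaced condition numbers by the *straight line complexity* $T$, defined in Section 2. Up to a factor polynomial in $n$, this is the least number of segments of a polygon that follows the central path in a wide neighborhood. Their method uses special least squares directions and needs $O(\sqrt n\,T\log n)$ iterations; see also [8].

In this paper we determine how much of this can be achieved with the AS direction alone. The answer is that $T$ is replaced by its square. For a problem with a bounded optimal face and a well-centered starting point, an explicit stepsize rule reduces the gap by a factor $\varepsilon$ in

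$$O\Big(nT^2\log^4T+T\log\Big(2+\frac{\ln(1/\varepsilon)}{T}\Big)\Big)$$

iterations (Theorem 5.4). The rule needs no knowledge of $T$, of the optimal value or of any condition number. If the start is on the central path, the trajectory can be kept in a narrow neighborhood of the path at the cost of one more factor $n$ in the first term.

Conversely, among AS trajectories that stay in a fixed two-sided neighborhood of the path, the exponent $2$ cannot be lowered by any choice of stepsizes, even if an arbitrary polynomial factor in $n$ is allowed (Theorem 6.4). In particular, no such method has a bound $\mathrm{poly}(n)\log(1/\varepsilon)$. We are not aware of earlier results of either kind for the AS algorithm.

The paper is arranged as follows. Section 2 contains the assumptions and the algorithm. In Section 3 we show that one computable quantity measures the centrality lost in a step of any length, and that a summable budget for this loss keeps the iterates well centered. The idea of letting such losses accumulate without correcting them comes from the $O(nL^2)$ primal-dual method of Monteiro, Adler and Resende [12].

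In Section 4 we cut the range of gaps into $O(T)$ intervals, inside each of which the problem looks homogeneous. This part adapts the polarization and singular value arguments of [3], with new and self-contained proofs. In Section 5 we show that the mechanism of [17] operates inside every one of these intervals, and we derive the iteration bound. The lower bound is proved in Section 6, and Section 7 contains some remarks.

We use the following notation. The vector of all ones is $e$, and the exponential function is written $\exp$. Products, quotients and powers of vectors are componentwise, and $X=\operatorname{diag}(x)$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm. Constants in $O(\cdot)$ are absolute unless stated otherwise. All computations are in exact real arithmetic.

## 2. Affine scaling algorithm

In this section we state our assumptions, define the two quantities that enter the iteration bound, and describe the algorithm. Consider the LP problem

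$$\text{minimize } c^\top x\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $n\ge2$. Let $\mathcal P^+$ be its feasible set and $\mathcal P^{++}=\{x\in\mathcal P^+:x>0\}$. Let $\mathcal S=c+\operatorname{Range}(A^\top)$; its nonnegative elements are the dual feasible slack vectors.

**Assumption 1.** $A$ has rank $m$, and $\mathcal P^{++}\ne\emptyset$.

**Assumption 2.** The objective function is not constant on $\mathcal P^+$.

**Assumption 3.** The optimal face of (1) is nonempty and bounded.

Fix an optimal solution $x^*$ and let $g(x)=c^\top(x-x^*)$ be the *gap*. It is positive on $\mathcal P^{++}$, and its sublevel sets in $\mathcal P^+$ are compact.

For $x\in\mathcal P^{++}$, let $P_x$ be the orthogonal projection onto $\operatorname{Null}(AX)$, and let $s(x)=c-A^\top(AX^2A^\top)^{-1}AX^2c\in\mathcal S$ be the dual estimate. Put

$$z=Xs(x)=P_xXc,\qquad \zeta=\max_jz_j,\qquad u=z/\zeta,\qquad \rho=\|u-u^2\|.$$

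Assumptions 2 and 3 give $\zeta>0$. The AS step with stepsize $\lambda$ leads to

$$x^+(\lambda)=x(e-\lambda u).$$

Since $\max_ju_j=1$, we have $\|u\|\ge1$ and $\rho\le2\|u\|^2$.

**Lemma 2.1.** *For $x\in\mathcal P^{++}$ and $\lambda\in(0,1)$, the following hold:*

(a) *if $Ay=b$ then $g(y)-g(x)=\zeta u^\top(y/x-e)$;*

(b) *$g(x^+(\lambda))=g(x)-\lambda\zeta\|u\|^2$ and $\zeta\|u\|^2\le g(x)$; hence $g(x^+(\lambda))\ge(1-\lambda)g(x)$;*

(c) *if $\rho=0$ then $x^+(1)$ is optimal;*

(d) *with $\tau=\lambda/(1-\lambda)$ and $\eta=\lambda\tau(u-u^2)$,*

$$\frac{e}{x^+(\lambda)}=\frac ex+\frac\tau\zeta\,s(x)-\frac{\eta}{x^+(\lambda)}. \tag{2}$$

**Proof.** Both sides of (a) equal $s(x)^\top(y-x)$. Statement (b) follows from (a) and the feasibility of $x^+(1)$. If $\rho=0$ then $u\in\{0,1\}^n$, so $s(x)$ is nonnegative and complementary to $x^+(1)$. This proves (c). Finally, $\tau-\lambda=\lambda\tau$ gives $(e-\lambda u)(e+\tau u)=e+\eta$. Dividing by $x^+(\lambda)$ yields (2). □

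We measure the centrality of $x\in\mathcal P^{++}$ by

$$\Gamma(x)=\max\{e^\top(y/x):y\in\mathcal P^+,\ g(y)\le g(x)\},$$

so that $n\le\Gamma(x)<\infty$. If $s\in\mathcal S$ is positive and $xs\ge\alpha(x^\top s/n)e$ with $\alpha>0$, then $\Gamma(x)\le n/\alpha$, because $s^\top y\le s^\top x$ for all $y$ in the definition. Thus $\Gamma(x)=n$ on the central path, and $\Gamma(x)=O(n)$ in its usual wide neighborhoods. By *well-centered* we mean $\Gamma(x)=O(n)$. For $\omega\ge1$ we also use the two-sided neighborhood

$$\mathcal N(\omega)=\{x\in\mathcal P^{++}:\mu e\le xs\le\omega\mu e\text{ for some }s\in\mathcal S,\ \mu>0\}.$$

Following [3], define the *max central path* by

$$\hat x_j(\gamma)=\max\{y_j:y\in\mathcal P^+,\ g(y)\le\gamma\},\qquad\gamma\ge0.$$

Each $\hat x_j$ is concave, nondecreasing and piecewise linear with finitely many pieces, and it is positive for $\gamma>0$. Fix a starting point $x^0$ and $\varepsilon\in(0,1)$. Let $T_j$ be the least number of pieces of a continuous piecewise linear function lying between $\hat x_j/2$ and $\hat x_j$ on $[\varepsilon g(x^0),g(x^0)]$. The *straight line complexity* is

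$$T=T_1+\dots+T_n\ge n.$$

It is bounded independently of $\varepsilon$. Interpolation at dyadic points also shows that $T\le n\lceil\log_2(1/\varepsilon)\rceil$.

The algorithm has one parameter $\beta\in(0,\frac14]$, which may simply be taken to be $\frac14$. Let

$$\beta_k=\frac{\beta}{(k+4)\ln^2(k+4)},\qquad\text{so that}\quad\sum_{k\ge0}\beta_k\le\frac{\beta}{\ln 3}<\beta.$$

**Algorithm BAS** (budgeted affine scaling)

*Step* 0. Let $x^0\in\mathcal P^{++}$ be given. Set $k:=0$.

*Step* 1. Compute $u^k$ and $\rho_k$ at $x^k$. If $\rho_k=0$, stop with the optimal solution $x^k(e-u^k)$.

*Step* 2. If $k$ is odd and $\rho_k\le\beta_k^2$, take the *predictor step*

$$\lambda_k=1-\rho_k^{1/4}.$$

Otherwise take

$$\lambda_k=\min\Big\{\tfrac12,\ \sqrt{\beta_k/(2\rho_k)}\Big\}.$$

*Step* 3. Set $x^{k+1}=x^k(e-\lambda_ku^k)$ and $k:=k+1$, and go to Step 1.

Predictor steps have $\lambda_k>\frac12$. We call a step a *corrector step* if $\lambda_k=\frac12$, and a *damped step* if $\lambda_k<\frac12$.

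An index $k$ on $g$, $z$, $\zeta$, $\tau$ or $\eta$ refers to iteration $k$. We also write

$$\Gamma=\Gamma(x^0),\qquad C=4\Gamma\ge4n\ge8,\qquad \ell_k=\ln(g_0/g_k),\qquad L=\ln(1/\varepsilon).$$

## 3. Global behavior of the iterates

In this section we show that the iterates remain well centered, and we bound the number of iterations needed to reduce the gap by a constant factor.

Every step satisfies

$$\|\eta^k\|=\frac{\lambda_k^2\rho_k}{1-\lambda_k}\le\beta_k. \tag{3}$$

Indeed, the middle expression is at most $\rho_k^{3/4}\le\beta_k^{3/2}$ for a predictor step, and at most $2\lambda_k^2\rho_k\le\beta_k$ otherwise. Summing (2) gives

$$\frac e{x^K}-w^K-t_Kc\in\operatorname{Range}(A^\top),\qquad t_K=\sum_{k<K}\frac{\tau_k}{\zeta_k},\qquad w^K=\frac e{x^0}-\sum_{k<K}\frac{\eta^k}{x^{k+1}}. \tag{4}$$

Without the terms $\eta^k$, this is the known description of the continuous AS trajectories [1].

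**Proposition 3.1.** *Every iterate satisfies $\Gamma(x^K)\le C$ and $t_Kg_K\le C$. In particular,*

$$\|x^K/x^k\|\le C\quad(k\le K),\qquad\|e-x^*/x^K\|\le2C,\qquad \hat x(g_K)/C\le x^K\le\hat x(g_K). \tag{5}$$

**Proof.** Let $G=\max_{k\le K}\Gamma(x^k)$. Take $i\le K$ and $y\in\mathcal P^+$ with $g(y)\le g_i$. Multiplying (4), written for $i$, by $y-x^i\in\operatorname{Null}(A)$ gives

$$e^\top(y/x^i)+t_i(g_i-g(y))=n+(w^i)^\top(y-x^i).$$

For $k<i$, both $y$ and $x^i$ have gap at most $g_{k+1}$, so the 1-norm of $(y-x^i)/x^{k+1}$ is at most $2G$. By (3), the right-hand side is therefore at most $n+\Gamma+2\beta G\le2\Gamma+G/2$. Maximizing over $y$ and $i$ gives $G\le4\Gamma$. The choice $y=x^*$ then gives $t_Kg_K\le4\Gamma$. The relations (5) follow from the definition of $\Gamma(\cdot)$. □

**Corollary 3.2.** *If $x^0$ is on the central path and $\beta\le1/(12n)$, then every segment $[x^k,x^{k+1}]$ lies in $\mathcal N(2)$.*

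**Proof.** Here $C=4n$, and $\mu_0e/x^0\in\mathcal S$ for some $\mu_0>0$. Put $1/\mu=t_K+1/\mu_0$. By (4), there is $s\in\mathcal S$ with

$$x^Ks/\mu-e=\sum_{k<K}\eta^kx^K/x^{k+1}.$$

This vector has norm at most $\beta C\le\frac13$, so $x^K\in\mathcal N(2)$. This argument and Proposition 3.1 use only the property (3) of the stepsizes, and (3) remains true if the last step is shortened. □

**Lemma 3.3.** *The following hold:*

(a) *an interval of length $1$ contains $\ell_k$ for at most $4\sqrt{C/\beta_K}$ indices $k\le K$;*

(b) *for $k_0\le K$, $\ \sum_{k=k_0}^{K-1}\|\eta^k\|\,g_K/g_{k+1}\le5\sqrt{C\beta_{k_0}}$.*

**Proof.** By Lemma 2.1(b),

$$\psi_k:=2\lambda_k\tau_k\|u^k\|^2=2(t_{k+1}-t_k)(g_k-g_{k+1}).$$

If $i\le i'$ and $\ell_{i'}-\ell_i\le1$, the Cauchy–Schwarz inequality and Proposition 3.1 give

$$\sum_{k=i}^{i'-1}\sqrt{\psi_k}\le\sqrt{2t_{i'}g_i}\le\sqrt{6C}. \tag{6}$$

We have $\psi_k\ge\|\eta^k\|$ because $\rho_k\le2\|u^k\|^2$. For a damped step $\|\eta^k\|\ge\lambda_k^2\rho_k=\beta_k/2$, and for the other steps $\psi_k\ge1$. Hence $\psi_k\ge\beta_K/2$ for $k<K$. Now (6) gives $i'-i\le\sqrt{12C/\beta_K}$ when $i'\le K$, which proves (a).

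For (b), group the indices $k$ according to the integer $p=\lfloor\ell_K-\ell_{k+1}\rfloor$. Inequality (6) applies to each group after its first index is removed, and $\|\eta^k\|\le\sqrt{\beta_{k_0}\psi_k}$. So the sum of $\|\eta^k\|$ over a group is at most $\beta_{k_0}+\sqrt{6C\beta_{k_0}}\le3\sqrt{C\beta_{k_0}}$. Multiply by $\exp(-p)$ and sum over $p\ge0$. □

If $\ell_K\le L$, part (a) gives $K\le4(L+1)\sqrt{C/\beta_K}$. Thus the number of iterations is at most of order $\Gamma(L+1)^2/\beta$, up to logarithmic factors. The purpose of the next two sections is to replace $L$ by $T$.

**Lemma 3.4.** *Every iterate satisfies $g_k\le4C^2\zeta_k$, and every step satisfies $g_{k+1}\le(1-\lambda_k+2C\rho_k)g_k$.*

**Proof.** Drop the index and put $r=x^*/x\ge0$. Lemma 2.1 and (5) give

$$\zeta\|u\|^2\le g=\zeta u^\top(e-r)\le2C\zeta\|u\|.$$

Hence $\|u\|\le2C$ and $g\le4C^2\zeta$. Moreover,

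$$g-\zeta\|u\|^2=\zeta\big[(e-r)^\top(u-u^2)-r^\top u^2\big]\le2C\rho\zeta\le2C\rho g.$$

The new gap is $(1-\lambda)g+\lambda(g-\zeta\|u\|^2)$, and the second claim follows. □

## 4. Technical results

The analysis of [17] rests on the fact that, near a face on which the objective is constant, the small variables almost form a homogeneous problem of their own. In this section we show that the same picture is valid along the entire run, except near $O(T)$ values of $\ell$.

**Lemma 4.1.** *There is a continuous path $\bar x:[0,L]\to\mathbb R^n_{++}$ such that each $\ln\bar x_j$ is piecewise linear with at most $2T_j$ pieces, all of slope $0$ or $-1$, and*

$$\bar x(\ell)\le\hat x(g_0\exp(-\ell))\le4\bar x(\ell). \tag{7}$$

*Consequently, every iterate with $\ell_k\le L$ satisfies*

$$\bar x(\ell_k)/C\le x^k\le4\bar x(\ell_k). \tag{8}$$

**Proof.** Fix $j$, and consider the $T_j$ intervals in the definition of $T_j$. Let $\alpha_i+\alpha_i'\gamma$ be the chord of $\hat x_j$ over the $i$th interval. It lies between $\hat x_j/2$ and $\hat x_j$ on that interval, and it is at least $\hat x_j$ elsewhere. Monotonicity and concavity give $\alpha_i,\alpha_i'\ge0$. Therefore

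$$h(\gamma)=\min_i\max\{\alpha_i,\alpha_i'\gamma\}$$

satisfies $h\le\hat x_j\le4h$ on $[\varepsilon g_0,g_0]$.

The function $h$ is nondecreasing and $h(\gamma)/\gamma$ is nonincreasing. So the set on which $h$ coincides with any one of the $2T_j$ functions $\alpha_i$, $\alpha_i'\gamma$ is an interval. Take $\bar x_j(\ell)=h(g_0\exp(-\ell))$. Relation (8) follows from (5). □

On an interval where all slopes are constant, let $N$ be the set of coordinates with slope $-1$, and let $B$ be its complement. Let $\chi$ be the indicator vector of $N$ and $J=\operatorname{diag}(\chi)$. Let $\bar P(\ell)$ be the orthogonal projection onto $W(\ell)=\bar X(\ell)^{-1}\operatorname{Null}(A)$.

We call $[\ell',\ell'']$ a *cell* if all slopes are constant on it and

$$\|(I-\bar P(\ell))J\bar P(\ell)\|\le\exp(-\Delta(\ell)),\qquad\Delta(\ell):=\min\{\ell-\ell',\ell''-\ell\}, \tag{9}$$

for all $\ell\in[\ell',\ell'']$. A subinterval of a cell is again a cell.

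**Lemma 4.2.** *The interval $[0,L]$ can be divided into at most $17T$ cells.*

**Proof.** The changes of slope divide $[0,L]$ into at most $2T$ pieces. Consider one piece and a point $\ell_*$ in it. On this piece, $W(\ell)=\exp((\ell-\ell_*)J)W(\ell_*)$.

Choose an orthonormal basis $\{v_i\}$ of $W(\ell_*)$ that diagonalizes the quadratic form $v^\top Jv$. The subspaces $\operatorname{span}\{Jv_i,(I-J)v_i\}$ are then mutually orthogonal. Hence the unit vectors $v_i(\ell)$ proportional to $\exp((\ell-\ell_*)J)v_i$ form an orthonormal basis of $W(\ell)$. Each function $a_i(\ell)=\|Jv_i(\ell)\|^2$ is identically $0$, identically $1$, or of the form

$$a_i(\ell)=\frac1{1+\exp(-2(\ell-\sigma_i))}\qquad\text{with }\sigma_i\in\mathbb R.$$

The vectors $(I-\bar P(\ell))Jv_i(\ell)=Jv_i(\ell)-a_i(\ell)v_i(\ell)$ are mutually orthogonal and have norms $\sqrt{a_i(1-a_i)}$. These norms are $0$ or $1/(2\cosh(\ell-\sigma_i))$. So the left-hand side of (9) is at most $\frac12$, and it is also at most $\max_i\exp(-|\ell-\sigma_i|)$, an empty maximum being $0$.

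It follows that a piece of length less than $1$ is a cell. Any other piece becomes a union of cells when it is cut at the points $\sigma_i$ it contains.

To count these cuts, consider

$$\sum_ia_i(\ell)=\sum_{j\in N}\bar P_{jj}(\ell)\in[0,n].$$

This function is nondecreasing on each piece. Since $\bar P$ is continuous, a change of slope in one coordinate alters it by at most $1$. Its total increase inside the pieces is therefore at most $n+2T\le3T$. If $\sigma_i$ lies in a piece of length at least $1$, then $a_i$ increases on that piece by at least $1/(1+\exp(-1))-\frac12>\frac15$. So there are at most $15T$ cuts. □

We say that $x^k$ *lies in* a cell if $\ell_k$ does. In that case we put

$$\Delta_k=\Delta(\ell_k),\qquad\theta_k=4C\exp(-\Delta_k),\qquad\xi_k=C^6\exp(-\Delta_k)=\tfrac14C^5\theta_k.$$

**Lemma 4.3.** *Let $x=x^k$ lie in a cell and assume that $\xi_k\le1/100$. Write $P=P_x$ and drop the index $k$. Then:*

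(a) $\|JP(I-J)\|\le\theta$;

(b) $\|(I-P)\chi\|\le3C\theta\le\xi$;

(c) *$\|z_B\|\le4C\theta g$ and $\|u_B\|\le\xi$.*

**Proof.** We have $\operatorname{Null}(AX)=DW(\ell)$ with $D=X^{-1}\bar X(\ell)$. The diagonal matrix $D$ commutes with $J$, and its diagonal entries lie in $[\frac14,C]$ by (8). For $v\in\operatorname{Null}(AX)$, relation (9) gives

$$\operatorname{dist}(Jv,DW(\ell))\le C\operatorname{dist}(JD^{-1}v,W(\ell))\le\theta\|v\|.$$

Thus $\|(I-P)JP\|\le\theta$. The matrix $JP-PJ=(I-P)JP-PJ(I-P)$ has the same norm, and $JP(I-J)=(JP-PJ)(I-J)$. This proves (a).

Let $\gamma=g_0\exp(-\ell'')$, so that $\gamma\le\theta g$. For $j\in N$, relations (7) and (8) give

$$x_j^*\le\hat x_j(\gamma)\le4\bar x_j(\ell'')\le\theta x_j.$$

The vector $v=e-x^*/x$ belongs to $\operatorname{Null}(AX)$ and has norm at most $2C$. Since $\chi=Jv+J(x^*/x)$, we obtain $\|(I-P)\chi\|\le2C\theta+\sqrt n\,\theta$. This proves (b).

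For (c) we may assume that $z_B\ne0$. Let $y$ be the average of $n$ feasible points attaining $\hat x_1(\gamma),\dots,\hat x_n(\gamma)$. Then $g(y)\le\theta g$, and for $j\in B$,

$$y_j\ge\bar x_j(\ell'')/n=\bar x_j(\ell)/n\ge x_j/(4n).$$

Now let $v=P(I-J)z/\|z_B\|$. It satisfies $\|v\|\le1$, $z^\top v=\|z_B\|$ and, by (a), $\|Jv\|\le\theta$. Since $\theta\le\frac12$, the point

$$(1-\theta)y+\theta x-Xv/(8n)$$

is feasible. Its gap is nonnegative and at most $2\theta g-\|z_B\|/(8n)$. Hence $\|z_B\|\le16n\theta g\le4C\theta g$. Lemma 3.4 then gives $\|u_B\|\le16C^3\theta\le\xi$. □

## 5. Iteration complexity of the algorithm

In this section we prove the upper bound. For an iterate lying in a cell, define

$$\delta_k=\operatorname{dist}(\chi,\mathbb Ru^k).$$

This is the centrality measure of [17, (82c)], taken with the set $N$ of the cell.

The argument has three stages. First, the errors inherited from earlier cells fade on $N$, which makes $\delta_k$ smaller than a constant. Next, steps with $\lambda_k\le\frac12$ contract $\delta_k$ until the predictor test is passed. Finally, predictor and corrector steps alternate, and they cross the cell in a number of iterations logarithmic in its length.

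Put $k_0=\lceil10^6C^3\rceil$. For $k\ge k_0$ we have

$$\beta_k\le10^{-6}C^{-3},\qquad\beta_{k+2}\ge\beta_k/2. \tag{10}$$

A cell $[\ell',\ell'']$ is called *late* if $\ell'\ge\ell_{k_0}$.

**Lemma 5.1.** *If $x^K$ lies in a late cell and $\xi_K\le1/100$, then $\delta_K\le1/25$.*

**Proof.** Drop the index $K$ and put $v=e-Xw$. Relation (4) gives $tz=Pv$, and (3) and (5) give $\|v\|\le\sqrt n+C+\beta C\le2C$. We can write

$$\chi-tz=J(I-P)\chi+JPJXw-JP(I-J)v-t(I-J)z.$$

By Lemma 4.3 and $tg\le C$,

$$\delta\le\|JXw\|+(5C+4C^2)\theta.$$

Let $j\in N$ and $i\le K$. By (8), $x_j/x_j^i\le4C\bar x_j(\ell)/\bar x_j(\ell_i)$. This is at most $\theta$ if $\ell_i\le\ell'$. Otherwise $i>k_0$, and the bound equals $4Cg/g_i$. The definition of $w$, Lemma 3.3(b) and (10) now give

$$\|JXw\|\le(\sqrt n+\beta)\theta+20C\sqrt{C\beta_{k_0}}\le C\theta+\tfrac1{50}.$$

Hence $\delta\le\frac1{50}+\xi\le\frac1{25}$. □

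The next lemma is a quantitative form of the Newton interpretation of the AS step found in [17].

**Lemma 5.2.** *Let $x^k$ lie in a late cell, with $\xi_k\le1/100$. Then $\rho_k\le C\delta_k$. If $x^{k+1}$ lies in the same cell, then:*

(a) $\delta_{k+1}\le2\rho_k/(1-\lambda_k)+\xi_{k+1}$;

(b) *if $\lambda_k\le\frac12$, then $\delta_{k+1}\le(1-\lambda_k/2)\delta_k+3\xi_k+\xi_{k+1}$;*

(c) *if $\lambda_k=\frac12$, then $\delta_{k+1}\le4\delta_k^2+3\xi_k+\xi_{k+1}$.*

**Proof.** Drop the index $k$. Write $au=\chi-d$ with $a\in\mathbb R$ and $\|d\|=\delta\le1/25$. Since $\|u_B\|<1$, there is $j\in N$ with $u_j=1$, and so $|a-1|\le\delta$. From $u-\chi=((1-a)\chi-d)/a$ we get

$$\|u-\chi\|\le2\sqrt n\,\delta,\qquad\max_j|u_j-\chi_j|\le\tfrac1{12}.$$

Therefore $|u_j-u_j^2|$ lies between $\frac{11}{12}|u_j-\chi_j|$ and $\frac{13}{12}|u_j-\chi_j|$. It follows that $\rho\le C\delta$ and $\|u-\chi\|\le2\rho$.

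Let $v$ be any multiple of $(e-\lambda u)u=X^{k+1}s(x^k)/\zeta$. Then $P_{x^{k+1}}v$ is a multiple of $u^{k+1}$. Hence Lemma 4.3(b), whose proof does not use the bound on $\xi$, gives

$$\delta_{k+1}\le\|\chi-v\|+\xi_{k+1}. \tag{11}$$

The choice $v=(e-\lambda u)u/(1-\lambda)=u+\tau(u-u^2)$ yields $\|\chi-v\|\le(2+\tau)\rho\le2\rho/(1-\lambda)$. This proves (a).

Now let $\lambda\le\frac12$. Choose $v=a^2(e-\lambda u)u/(a-\lambda)$, and put $\varphi=\lambda/(a-\lambda)$. Then $\|v_B\|\le3\xi$, and $v_j=(1+\varphi d_j)(1-d_j)$ for $j\in N$. So

$$\|\chi-v\|\le(|1-\varphi|+\varphi\delta)\delta+3\xi. \tag{12}$$

We have $\frac{25}{26}\lambda\le\varphi\le\frac{25}{23}$. The factor in parentheses is at most $1-\frac{24}{26}\lambda$ if $\varphi\le1$, and at most $\frac3{23}$ otherwise. With (11), this proves (b).

If $\lambda=\frac12$, then $|1-\varphi|=2|a-1|/(2a-1)\le\frac{50}{23}\delta$. The factor in (12) is then at most $4\delta$, which proves (c). □

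**Lemma 5.3.** *Suppose that $x^k$, $x^{k+1}$ and $x^{k+2}$ lie in the same late cell, that $\Delta_i\ge8\ln(1/\beta_{k+2})$ for $i=k,k+1,k+2$, and that step $k$ is a predictor step. Then step $k+1$ is a corrector step, and*

$$g_{k+1}\le2\rho_k^{1/4}g_k\le\rho_k^{1/5}g_k, \tag{13}$$

$$\rho_{k+2}\le C(32\rho_k^{3/2}+9\xi_{k+2})\le\max\{\rho_k^{5/4},\exp(-\Delta_{k+2}/2)\}\le\beta_{k+2}^2. \tag{14}$$

*In particular, step $k+2$ is a predictor step unless the algorithm stops.*

**Proof.** Relation (13) follows from Lemma 3.4, $\rho_k\le\beta_k^2$ and (10).

For the three indices $i$, (10) gives $C^6\le\beta_{k+2}^{-2}\le\exp(\Delta_i/4)$. Hence

$$\xi_i\le\exp(-3\Delta_i/4)\le\beta_{k+2}^6, \tag{15}$$

and Lemma 5.2 applies to all three iterates. It gives $\delta_{k+1}\le2\rho_k^{3/4}+\xi_{k+1}$ and

$$\rho_{k+1}\le3C\beta_k^{3/2}\le\beta_k\le2\beta_{k+1}.$$

Since $k+1$ is even, $\lambda_{k+1}=\frac12$. By Lemma 2.1(b), $\ell_{k+2}-\ell_{k+1}\le\ln2$, and so $\xi_{k+1}\le2\xi_{k+2}$. Lemma 5.2(c) now yields

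$$\delta_{k+2}\le32\rho_k^{3/2}+8\xi_{k+1}^2+3\xi_{k+1}+\xi_{k+2}\le32\rho_k^{3/2}+9\xi_{k+2}.$$

This gives the first inequality in (14). The second follows from (15), since $64C\rho_k^{1/4}\le1$ and $18C\le\exp(\Delta_{k+2}/4)$. The third holds because $\max\{\beta_k^{5/2},\beta_{k+2}^4\}\le\beta_{k+2}^2$ by (10). □

We can now prove the first main result.

**Theorem 5.4.** *Suppose that Assumptions 1–3 hold. Let $x^0\in\mathcal P^{++}$, $\Gamma=\Gamma(x^0)$, $\beta\in(0,\frac14]$ and $\varepsilon\in(0,1)$. Algorithm BAS finds a feasible point of gap at most $\varepsilon g(x^0)$ within*

$$O\Big(\frac{\Gamma T^2}{\beta}\log^4\frac{\Gamma T}{\beta}+\Gamma^3+T\log\Big(2+\frac{\ln(1/\varepsilon)}T\Big)\Big)$$

*iterations. If $\Gamma=O(n)$ and $\beta=\frac14$, the first two terms are $O(nT^2\log^4T)$.*

**Proof.** Let $x^K$ be an iterate with $\ell_K<L$. We must bound $K$, and we may assume that $K>k_0$. Put $\Lambda=\ln(1/\beta_K)$.

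By Lemma 4.2, $[\ell_{k_0},L]$ is divided into at most $17T$ late cells. Fix one of them, $[\ell',\ell'']$, and let $R$ be its length. We count the iterates $x^k$ with $k<K$ that lie in it.

Call such an iterate *deep* if $\Delta_k\ge8\Lambda$. The deep iterates are consecutive and, as in (15), they satisfy $\xi_k\le\beta_K^6$. The remaining iterates lie in two intervals of length $8\Lambda$.

*Deep iterates before the first deep predictor step.* These have $\rho_k\le C/25$, so $\beta_K\le\lambda_k\le\frac12$. If $x^{k+1}$ is also deep, then $3\xi_k+\xi_{k+1}\le\frac12\lambda_k\beta_K^4$, and Lemma 5.2(b) gives

$$\delta_{k+1}-\beta_K^4\le(1-\lambda_k/2)(\delta_k-\beta_K^4).$$

Also $\ell_{k+1}-\ell_k\le2\lambda_k$ by Lemma 2.1(b). If $x^i$ is the first deep iterate, we obtain

$$\delta_k\le\beta_K^4+\exp(-(\ell_k-\ell_i)/4).$$

Once $\ell_k\ge\ell_i+16\Lambda$, this implies $\rho_k\le2C\beta_K^4\le\beta_k^2$, and a predictor step is taken if $k$ is odd. So the iterates of this stage lie in an interval of length $16\Lambda$, with at most one exception.

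By Lemma 3.3(a), the number of iterates considered so far is $O(\Lambda\sqrt{C/\beta_K})$.

*The remaining deep iterates.* By Lemma 5.3, predictor and corrector steps now alternate. Number the deep predictor steps $p=0,1,\dots$. At the start of the $p$th one, put $D_p=\ln(1/\rho)$ and $h_p=\ell-\ell'$. Then $D_0\ge1$ and $2\le h_p\le R-2$. Relations (13) and (14) give

$$h_{p+1}\ge h_p+\frac{D_p}5,\qquad D_{p+1}\ge\min\Big\{\frac{5D_p}4,\ \frac{h_{p+1}}2,\ \frac{R-h_{p+1}}2\Big\}. \tag{16}$$

Let $p_1$ be the first index, if any, with $D_p\ge(R-h_p)/2$. For $p<p_1$, induction on (16) gives $D_p\ge1.1^p$ and $h_p\ge2\cdot1.1^p$. There are thus $O(\log R)$ such indices.

For $p>p_1$ we have $h_p\ge R/10$. Induction on (16) then gives $D_p\ge(R-h_p)/20$ for all $p\ge p_1$. Hence $R-h_{p+1}\le0.99(R-h_p)$, and there are again only $O(\log R)$ such indices.

*Summation.* The lengths $R$ add up to at most $L$. Summing over the cells and using the concavity of the logarithm, we obtain

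$$K\le k_0+O\big(T\Lambda\sqrt{C/\beta_K}\big)+O\big(T\log(2+L/T)\big).$$

The middle term is $O\big(T\sqrt{\Gamma K/\beta}\,\log^2(K/\beta)\big)$. If it is at most $K/2$, then $K=O(\Gamma^3+T\log(2+L/T))$. Otherwise $K=O\big((\Gamma T^2/\beta)\log^4(K/\beta)\big)$, which implies $K=O\big((\Gamma T^2/\beta)\log^4(\Gamma T/\beta)\big)$.

The last statement of the theorem follows from $T\ge n$. □

Every bound on the straight line complexity now becomes a bound for the AS algorithm. For example, $T$ is at most the total length of $n$ shadow vertex simplex paths [3, Lemma 1.5], and it is polynomial in $n$ for minimum cost generalized flow problems [6].

We spell out the dependence on the constraint matrix. A *circuit* is a nonzero vector of $\operatorname{Null}(A)$ with minimal support. Let $\kappa_A$ be the largest ratio between the absolute values of two nonzero entries of a circuit. Let $\kappa_A^*$ be the infimum of $\kappa_{AD}$ over positive diagonal matrices $D$ [5]. It is known that $T$ is polynomial in $n$ and $\log\kappa_A^*$ (see [7]); we include the short argument.

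**Corollary 5.5.** *We have $T=O(n^2\log(n\kappa_A^*))$ for all $b$, $c$ and $\varepsilon$. In particular, if $A$ is totally unimodular, $\Gamma=O(n)$ and $\beta=\frac14$, the bound of Theorem 5.4 is*

$$O\big(n^5\log^6n+n^2\log n\,\log(2+\ln(1/\varepsilon))\big).$$

**Proof.** Since $T$ is invariant under column scaling, it suffices to prove the bound with $\kappa=\kappa_A$. Let $s^*$ be a dual optimal slack vector, and fix $j$ and $\gamma>0$. Let $\phi$ be the largest value of $h_j$ over all $h$ that are zero or a circuit and satisfy $x^*+h\ge0$ and $c^\top h\le\gamma$. Every vector of $\operatorname{Null}(A)$ is a sign-conformal sum of at most $n$ circuits. Hence

$$x_j^*+\phi\le\hat x_j(\gamma)\le x_j^*+n\phi.$$

If $\phi>0$, a maximizing circuit $h$ cannot be scaled up. So either $h_i=-x_i^*\ne0$ for some $i$, or $\sum_is_i^*h_i=\gamma$, where all terms are nonnegative. In both cases $\phi$ is within a factor $n\kappa$ of one of the numbers $x_i^*$ with $x_i^*>0$, or $\gamma/s_i^*$ with $s_i^*>0$. Therefore $\hat x_j(\gamma)$ is always within a factor $F=2n^2\kappa$ of one of these at most $n$ functions of $\gamma$.

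Both $\hat x_j(\gamma)$ and $\hat x_j(\gamma)/\gamma$ are monotone. So $[\varepsilon g_0,g_0]$ is covered by $O(n\log F)$ intervals, on each of which one of the two varies by a factor of at most $2$. On such an interval, every chord of $\hat x_j$ is at least $\hat x_j/2$. Thus $T_j=O(n\log(n\kappa))$. For totally unimodular matrices, $\kappa_A=1$. □

The algorithm also retains the kind of local convergence established in [17].

**Corollary 5.6.** *For every $x^0\in\mathcal P^{++}$, either Algorithm BAS stops with an optimal solution, or $g_k\to0$ and $\limsup_kg_{k+2}/g_k^{5/4}<\infty$.*

**Proof.** In this proof, constants may depend on the problem, $x^0$ and $\beta$. Suppose that the algorithm does not stop. Since $T$ is bounded independently of $\varepsilon$, Theorem 5.4 shows that $\ell_k$ grows at least exponentially. Other steps increase $\ell$ by at most $\ln2$, so there are infinitely many predictor steps.

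The constructions in Lemmas 4.1 and 4.2 also apply with $L=\infty$. They give a half-line $[\ell',\infty)$ all of whose bounded closed subintervals are late cells. Taking $\ell''$ large, we have $\Delta_k=\ell_k-\ell'$ and $\xi_k=O(g_k)$. Hence Lemma 5.3 applies to all large odd $k$.

For these $k$ we have $g_{k+2}\ge\frac12\rho_k^{1/4}g_k$, and (14) gives

$$\rho_{k+2}/g_{k+2}\le O(\rho_k^{1/4})\,\rho_k/g_k+O(1).$$

Since $\rho_k\le\beta_k^2\to0$, it follows that $\rho_k=O(g_k)$ for odd $k$. By (13), $g_{k+1}=O(g_k^{5/4})$ for odd $k$, which proves the claim. □

## 6. A lower bound for arbitrary stepsizes

In this section we show that the square in Theorem 5.4 is forced by the AS direction, if the trajectory is to remain in $\mathcal N(\omega)$. We construct a problem in which one coordinate must oscillate about $2^r$ times. At each AS step, a bounded potential function increases by a multiple of the square of the change in that coordinate. The Cauchy–Schwarz inequality then forces about $4^r$ steps.

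Fix an integer $\omega\ge2$. For an integer $r\ge2$, put

$$n_0=5r+2,\quad M=24\omega^2n_0,\quad\nu=\omega(n_0+M),\quad G=2r,\quad\alpha_i=2^{-2^{r-1-i}G}.$$

We assume that $r$ is so large that $r2^{-r}M\le n_0$ and $2\omega\nu^2\le2^G$. Consider the problem

$$\begin{array}{lll}\text{minimize}&q_0\\ \text{subject to}&p_{i+1}\le p_i,\quad p_{i+1}\le q_i,\quad q_{i+1}\le\alpha_i(p_i+q_i)&(0\le i<r),\\&p_i\ge0,\quad q_i\ge0&(0\le i\le r),\\&p_r\ge0&(M\text{ further copies}),\\&p_0\le1&(\nu^2\text{ copies}).\end{array} \tag{17}$$

The recursive constraints are those of Allamigeon, Benchimol, Gaubert and Joswig [2]. The repeated constraints are chosen to turn their staircase into an oscillation of $p_0$.

We put (17) in the form (1) by letting $x$ be the vector of slacks of all the inequalities. Then $n=n_0+M+\nu^2$, which is of order $r^2$ for fixed $\omega$. Assumptions 1–3 hold, and $g(x)=q_0$. Let $H$ be the index set of the $n_0+M$ homogeneous inequalities.

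For given $p_0,q_0>0$, the largest values allowed by the homogeneous inequalities are

$$\bar p_0=p_0,\quad\bar q_0=q_0,\quad\bar p_{i+1}=\min\{\bar p_i,\bar q_i\},\quad\bar q_{i+1}=\alpha_i(\bar p_i+\bar q_i).$$

Write $f(p_0,q_0)=\bar p_r$ and $\iota=r2^{-r}$.

**Lemma 6.1.** *Let $\log_2(p_0/q_0)=jG$, where $j$ is odd and $0<j<2^r$. Then:*

(a) *if $j\equiv3\pmod4$, then $f(p_0/2,q_0)\ge(1-\iota)f(p_0,q_0)$;*

(b) *if $j\equiv1\pmod4$, then $f(p_0,q_0/2)\ge(1-\iota)f(p_0,q_0)$.*

**Proof.** Define $j_0=j$ and $j_{i+1}=2^{r-1-i}-|j_i|$. For $i\le r-1$, the integer $j_i$ is odd and $|j_i|<2^{r-i}$. Put $\sigma_i=-\operatorname{sign}(j_i)$. Modulo $4$ we have

$$j_{i+1}\equiv\sigma_ij_i\quad(i\le r-3),\qquad j_{r-1}\equiv-\sigma_{r-2}j_{r-2}.$$

Since $j_{r-1}=-\sigma_{r-1}$, this gives $j\equiv\sigma_0\cdots\sigma_{r-1}$. So the number of positive terms among $j_0,\dots,j_{r-1}$ is odd in case (a) and even in case (b).

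Now let $(p_0,q_0)$ vary subject to $|\log_2(p_0/q_0)-jG|\le1$, and put $D_i=\log_2(\bar p_i/\bar q_i)$. The recursion shows that $D_{i+1}$ differs from $2^{r-1-i}G-|D_i|$ by at most $1$. Hence $|D_i-j_iG|\le i+1$. For $i\le r-1$, it follows that $D_i$ has the sign of $j_i$ and that $|D_i|\ge r$.

Consider the derivatives of $\ln\bar p_i$ and $\ln\bar q_i$ with respect to $\ln p_0$. They lie in $[0,1]$, and they equal $(1,0)$ for $i=0$. In passing from $i$ to $i+1$, the pair is kept if $D_i<0$ and exchanged if $D_i>0$, up to an error of at most $2^{-r}$.

Thus $\partial\ln f/\partial\ln p_0$ is at most $\iota$ in case (a), and at least $1-\iota$ in case (b). In case (b), homogeneity gives $\partial\ln f/\partial\ln q_0\le\iota$. Integrating and using $2^{-\iota}\ge1-\iota$ proves the lemma. □

Let $d\in\operatorname{Null}(A)$ be the change in $x$ caused by increasing $p_0$ by $1$ while the other $p_i$ and $q_i$ stay fixed. Then $d_H\ge0$, $d_i=-1$ for $i\notin H$, and $c^\top d=0$. Define

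$$\Psi(x)=\sum_{i=1}^nd_i/x_i.$$

**Lemma 6.2.** *Let $x\in\mathcal N(\omega)$. Then:*

(a) *$2^{-G}\le p_0\le1/\nu$ and $-2\nu^2\le\Psi(x)\le2\omega\nu^2$;*

(b) *in case* (a) *of Lemma 6.1, $p_0\le4\omega n_0/\nu^2$;*

(c) *in case* (b) *of Lemma 6.1, $p_0\ge10\omega n_0/\nu^2$.*

**Proof.** Take $s$ and $\mu$ as in the definition of $\mathcal N(\omega)$, and let $\pi=xs/\mu\in[1,\omega]^n$. Let $\Pi_0$, $\Pi_1$ and $\Pi_2$ be the sums of the $\pi_i$ over the first $n_0$ constraints, the $M$ copies of $p_r\ge0$ and the $\nu^2$ copies of $p_0\le1$, respectively. Put

$$F_1=\frac{\Pi_2\,p_0}{1-p_0},\qquad F_2=\frac{q_0}{\mu}.$$

For any $(p',q')$, let $y_H$ be the vector of its slacks in the homogeneous inequalities, and let $y_i=-p_0'$ for $i\notin H$. Then $Ay=0$, so $s^\top y=q_0'$. This reads

$$\sum_{i\in H}\pi_i\frac{y_i}{x_i}=F_1\frac{p_0'}{p_0}+F_2\frac{q_0'}{q_0}. \tag{18}$$

Taking $(p',q')=(p,q)$ gives $F_1+F_2=\Pi_0+\Pi_1\le\nu$. Since $\Pi_2\ge\nu^2$, we get $p_0\le1/\nu\le\frac12$. Taking $y=d$ gives

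$$\frac1{p_0}\le\sum_{i\in H}\frac{d_i}{x_i}\le\frac{\Pi_2}{1-p_0}\le2\omega\nu^2\le2^G.$$

The other terms of $\Psi$ add up to $-\nu^2/(1-p_0)$. This proves (a).

For (b), let $(p',q')$ be the largest solution $(\bar p,\bar q)$ for the initial values $(p_0/2,q_0)$. Then $y_H\ge0$. Since $p_r\le f(p_0,q_0)$, Lemma 6.1 and (18) give

$$(1-\iota)\Pi_1\le F_1/2+F_2=\Pi_0+\Pi_1-F_1/2.$$

Hence $F_1\le2\omega(n_0+\iota M)\le4\omega n_0$, and (b) follows from $p_0\le F_1/\nu^2$.

For (c), the same argument with the initial values $(p_0,q_0/2)$ gives $F_2\le4\omega n_0$. Thus $F_1\ge M-4\omega n_0\ge20\omega^2n_0$, and (c) follows from $p_0\ge F_1/(2\omega\nu^2)$. □

**Lemma 6.3.** *Let $x$ and $x'=x-hX^2s(x)$ belong to $\mathcal N(\omega)$, where $h$ is any real number, and let $p_0$ and $p_0'$ be the corresponding values of $p_0$. Then*

$$\Psi(x')-\Psi(x)\ge\tfrac12\nu^3(p_0'-p_0)^2.$$

**Proof.** We use the identity

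$$\frac1{x_i'}-\frac1{x_i}=-\frac{x_i'-x_i}{x_i^2}+\frac{(x_i'-x_i)^2}{x_i^2x_i'}.$$

Multiply by $d_i$ and sum. The first-order terms add up to $h\,d^\top s(x)=h\,c^\top d=0$.

The second-order terms with $i\in H$ are nonnegative. By Lemma 6.2(a), the one belonging to $p_0\ge0$ is at least $\nu^3(p_0'-p_0)^2$. The terms with $i\notin H$ add up to at least $-8\nu^2(p_0'-p_0)^2$. Since $\nu\ge16$, the claim follows. □

**Theorem 6.4.** *For every integer $\omega\ge2$ there is $c_\omega>0$ such that the following holds for all large $r$. Let $x^0,\dots,x^K$ be AS iterates for problem* (17)*, generated with arbitrary stepsizes, such that all segments $[x^k,x^{k+1}]$ lie in $\mathcal N(\omega)$. If $g(x^0)=1$ and $g(x^K)\le\varepsilon:=2^{-r2^{r+1}}$, then*

$$K\ge c_\omega\frac{4^r}r,\qquad K\ge c_\omega\frac{\ln^2(1/\varepsilon)}{n^{3/2}},\qquad K\ge c_\omega\frac{T^2}{n^{7/2}}.$$

**Proof.** The function $\log_2(p_0/q_0)$ is continuous along the polygon. By Lemma 6.2(a), it is negative at $x^0$ and at least $(2^r-1)G$ at $x^K$. So it first attains the values $G,3G,\dots,(2^r-1)G$ in this order.

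At these points, parts (c) and (b) of Lemma 6.2 apply alternately. Since $p_0$ is affine on each segment,

$$\sum_{k<K}|p_0^{k+1}-p_0^k|\ge(2^{r-1}-1)\frac{6\omega n_0}{\nu^2}\ge\frac{2^r\omega n_0}{\nu^2}.$$

On the other hand, Lemmas 6.3 and 6.2(a) give

$$\sum_{k<K}(p_0^{k+1}-p_0^k)^2\le\frac2{\nu^3}\big(\Psi(x^K)-\Psi(x^0)\big)\le\frac{8\omega}\nu.$$

By the Cauchy–Schwarz inequality, $K\ge4^r\omega n_0^2/(8\nu^3)$. This is the first bound, because $\nu\le25\omega^3n_0$. The other two follow, after decreasing $c_\omega$, from $\log_2(1/\varepsilon)=r2^{r+1}$, $n\ge r^2$ and $T\le nr2^{r+1}$. □

The point $x^0$ may be taken on the central path, along which $q_0$ assumes every positive value. In this family, $n$ and $\log\log(1/\varepsilon)$ are polynomial in $r$, while $T$ and $\log(1/\varepsilon)$ are at most $2^r\mathrm{poly}(r)$. Hence no AS method confined to $\mathcal N(\omega)$ has an iteration bound of the form

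$$\mathrm{poly}(n)\big(T^a+T\log\log(1/\varepsilon)\big)\qquad\text{or}\qquad\mathrm{poly}(n)\log^a(1/\varepsilon)$$

with $a<2$. By Corollary 3.2 and Theorem 5.4, Algorithm BAS with $\beta=1/(12n)$, started on the central path, is confined to $\mathcal N(2)$ and has bounds of both forms for every $a>2$.

## 7. Concluding remarks

The centering effect of the stepsize found by Tsuchiya and Monteiro is not limited to the end of the run. It acts along every long straight part of the central path, on the variables that are decreasing there. It does not repair the errors in the other variables. Those errors must be paid for from a finite budget, and Section 6 shows that this cost is unavoidable for trajectories in $\mathcal N(\omega)$.

Three questions remain. First, our upper and lower bounds agree in the exponent of $T$ but not in the power of $n$. Second, Theorem 6.4 says nothing about trajectories that leave $\mathcal N(\omega)$, and we do not know whether it extends to one-sided wide neighborhoods. Third, we do not know whether a rule as simple as Step 2 can dispense with the term $T\log\log(1/\varepsilon)$, as the special directions of [3,20] do.
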